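# Decentralized Gaussian Matrix Sensing: A Sharp Threshold Between Rank-One Recovery and Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized gradient descent for over-parameterized sensing of a rank-one $d\times d$ matrix from i.i.d. Gaussian measurements. Maros and Scutari proved that this algorithm recovers the ground truth from a small random initialization when the network mixes almost perfectly. We show that on a slower network it can solve the optimization problem and still fail the statistical one, and we locate the transition exactly.

Our result is asymptotic. The dimension, the number of agents and the factor width grow, the sample size is a large constant times $d$, and the initialization scale is $d^{-b}$ with $b\ge3$. The stepsize is at most a small multiple of the inverse local smoothness, and the network satisfies a gap condition and a regularity condition, both met by suitably weighted vertex-transitive expanders. In this regime the network enters through one number $\theta$. Below an explicit value $\theta_\star$, some iterate has vanishing error. Above it, the agents converge geometrically to exact consensus and zero training loss, while every iterate has asymptotically the same error as the zero matrix.

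## 1 Introduction

An over-parameterized factorization has many zero-loss solutions, and gradient descent from a small initialization tends to select one of low rank. Matrix sensing is the standard model for this *simplicity bias*. This paper asks how much of the bias survives when gradients are combined by gossip.

Let $x\in\mathbb R^d$ be an unknown unit vector. There are $m$ agents and $N=mn$ measurements $y_\ell=\langle A_\ell,xx^\top\rangle$, with symmetric $A_\ell$. Agent $i$ holds the $n$ measurements indexed by $\mathcal D_i$. The agents minimize, over $X\in\mathbb R^{d\times r}$,

$$F(X)=\frac1m\sum_{i=1}^m f_i(X),\qquad f_i(X)=\frac1{4n}\sum_{\ell\in\mathcal D_i}\big(y_\ell-\langle A_\ell,XX^\top\rangle\big)^2. \tag{1}$$

Given a gossip matrix $W=(w_{ij})$ and a stepsize $\alpha$, the algorithm analyzed by Maros and Scutari [1] is

$$V_i^t=\sum_jw_{ij}U_j^t,\qquad U_i^{t+1}=\sum_jw_{ij}\big(V_j^t-\alpha\nabla f_j(V_j^t)\big). \tag{2}$$

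We use their error measure, under which the zero matrix has error $1$:

$$\operatorname{err}(U)=\frac1m\Big(\sum_{i,j}\|U_iU_j^\top-xx^\top\|_F^2\Big)^{1/2}.$$

Let $J=\mathbf 1\mathbf 1^\top/m$ and $\rho=\|W-J\|_{\rm op}$. Theorem 1 of [1] guarantees recovery under the restricted isometry property (RIP), a small initialization, and $\rho\lesssim m^{-6}$. The need for a condition on $\rho$ is supported there by experiments. These leave open where recovery stops, and whether poor connectivity can harm generalization in a run that converges to a global minimizer. We answer both questions in a small-stepsize regime of the Gaussian model.

### 1.1 Related works

• **Centralized implicit bias:** Recovery from a small initialization was proved in [2, 3]. Large initializations lead to a kernel regime without this bias [4]. For diagonal linear networks, [5] shows that stochastic gradient noise shrinks the effective initialization by an amount governed by the accumulated loss. The effect found here is analogous, with the opposite sign.

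• **Topology beyond the spectral gap:** Decentralized gradient descent is gradient descent on a penalized objective [6]. Convergence rates that use the whole spectrum of $W$ appear in [7, 8]. A sum of powers of the gossip matrix, like our $G$ below, describes the bias of decentralized SGD in [9]. These results do not determine which interpolating solution a factorized model selects.

• **Disagreement as a regularizer:** The works [10, 11] argue that consensus errors in stochastic decentralized training favor flat minima and can improve generalization. In our deterministic setting, consensus errors reward a large norm and can prevent recovery.

The closest result is [1]. We know of no earlier proof that gossip causes overfitting in matrix sensing with i.i.d. data.

### 1.2 Major contributions

The following statements hold under Assumptions 1 and 2 below, which specify rank-one Gaussian data, a polynomially small initialization, a small stepsize and a regular network.

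• **An exact threshold:** We define a network parameter $\theta$ and compute its critical value $\theta_\star$. **(i)** For $\theta<\theta_\star$ the algorithm recovers $xx^\top$, even on networks whose $\rho$ does not decrease with $m$. **(ii)** For $\theta>\theta_\star$ it converges to a consensual global minimizer of (1) with error $1+o(1)$, and no earlier iterate does better. Centralized gradient descent succeeds with the same data, stepsize and average initialization.

• **The mechanism:** Along the trajectories in question, the network average follows gradient descent on

$$F_\theta(X)=\frac{F(X)}{1+\theta\|X\|_F^2}. \tag{3}$$

This loss has the same global minimizers as $F$, but it inflates all directions equally while the residual is large. The iterates therefore leave the origin sooner, and the signal has less time to outgrow the other $d-1$ directions.

## 2 Preliminaries

### 2.1 Notations

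For a single vector or matrix, $\|\cdot\|$ is the Euclidean or Frobenius norm. Inner products over agents and over samples are averaged:

$$\langle U,U'\rangle=\frac1m\sum_i\langle U_i,U_i'\rangle,\qquad \langle e,e'\rangle=\frac1N\sum_\ell e_\ell e'_\ell\quad(e,e'\in\mathbb R^N).$$

Norms and adjoints refer to these inner products, and $m\times m$ matrices act on the agent index. We set

$$\|e\|_i^2=\frac1n\sum_{\ell\in\mathcal D_i}e_\ell^2,\qquad [e]=m^{-1/2}\max_i\|e\|_i\le\|e\|.$$

Thus $[e]$ is small when no single agent carries much of $e$. We also write $\mathcal A(Z)=(\langle A_\ell,Z\rangle)_\ell$ and

$$R_i(e)=\frac1n\sum_{\ell\in\mathcal D_i}e_\ell A_\ell,\qquad R(e)=\frac1m\sum_iR_i(e),\qquad B=R(y).$$

All limits are as $d\to\infty$. Statements about random quantities hold with probability tending to one. The symbol $o(1)$ denotes convergence to zero in probability, uniformly in the quantified variables. Constants $C,c>0$ depend only on $\nu,b,\bar\theta$ below, while $C_0,c_0,\nu_0$ are universal, with $\nu_0\ge16$.

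### 2.2 Basic definitions and assumptions

• **On the sensing problem:** We use the Gaussian ensemble of the experiments in [1], where $\mu=d^{-3}$. We read the parameter $\sqrt{m/r}$ in their initialization as a standard deviation.

**Assumption 1.** *(i) $A_\ell=(S_\ell+S_\ell^\top)/2$, where all entries of all $S_\ell$ are independent standard Gaussians. (ii) $N/d\to\nu\in[\nu_0,\infty)$, and $m,r\to\infty$ at arbitrary rates. (iii) The entries of the $U_i^0$ are independent centered Gaussians of variance $\mu^2m/r$, independent of the data, where $\mu=d^{-b}$ and $b\ge3$ is fixed.*

• **On the network and the stepsize:** As in [1], $W$ is symmetric, stochastic and positive semidefinite, with $\rho<1$. Define

$$G=\sum_{k\ge1}(W^{2k}-J),\qquad \varepsilon=\frac{\alpha d}{n}.$$

**Assumption 2.** *There are constants $\bar\theta>0$ and $\theta\ge0$ such that: (i) $0<\varepsilon\le c_0/\sqrt\nu$; (ii) $\varepsilon\le\bar\theta(1-\rho^2)$; (iii) $\max_i|\varepsilon G_{ii}-\theta|\to0$.*

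Condition (i) keeps $\alpha$ below the inverse smoothness of the local losses. In (ii), $\bar\theta$ may be arbitrarily large. If $W$ is vertex-transitive, the $G_{ii}$ coincide and (iii) reads

$$\theta=\lim\frac{\alpha d}{N}\sum_{j\ge2}\frac{\lambda_j(W)^2}{1-\lambda_j(W)^2}.$$

### 2.3 Slow and fast variables, and the effective loss

Put $h=\sqrt{n/d}$. Then $h\to0$, $h^2m\to\nu$ and $\alpha=\varepsilon h^2\to0$. Write

$$U_i=X+hE_i,\qquad\sum_iE_i=0,\qquad\|U\|_+^2=\|X\|^2+\|E\|^2.$$

With $W_\perp=W-J$, define

$$\mathcal P(e)X=hW_\perp(R_i(e)X)_i,\qquad\mathcal Q(e)=h^2W_\perp\operatorname{diag}(R_i(e))W_\perp,\qquad\Lambda=\frac{I-W^2}{\varepsilon}.$$

We regard $\Lambda$ as an operator on mean-zero collections, so that $\|\Lambda^{-1}\|_{\rm op}\le\bar\theta$ and $W_\perp\Lambda^{-1}W_\perp=\varepsilon G$.

Let $e=e(X,E)$ collect the local residuals $y_\ell-\langle A_\ell,V_iV_i^\top\rangle$, $\ell\in\mathcal D_i$. Expanding $V_i=X+h(WE)_i$ gives, for every $e'$,

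$$\langle e',y-e\rangle=\langle X,R(e')X\rangle+2\langle E,\mathcal P(e')X\rangle+\langle E,\mathcal Q(e')E\rangle. \tag{4}$$

For $f(X,E)=\frac14\|e\|^2$, one step of (2) is

$$\begin{aligned}X^+&=X-\alpha\,\partial_Xf,&-\partial_Xf&=R(e)X+\mathcal P(e)^*E,\\ E^+&=W^2E-\varepsilon\,\partial_Ef,&-\partial_Ef&=\mathcal P(e)X+\mathcal Q(e)E.\end{aligned} \tag{5}$$

The first lemma shows that the feedback from $X$ through $E$ and back to $X$ is nearly a multiple of the identity.

**Lemma 1.** *Under Assumptions 1 and 2, simultaneously for all $e,e'\in\mathbb R^N$,*

$$\Big\|\mathcal P(e')^*\Lambda^{-1}\mathcal P(e)-\frac\theta2\langle e,e'\rangle I_d\Big\|_{\rm op}\le C\|e'\|\big([e]+o(1)\|e\|\big).$$

Set $L=2\nu^{1/4}$ and

$$\bar e(X)=\frac{y-\mathcal A(XX^\top)}{1+\theta\|X\|^2},\qquad\bar E(X)=\Lambda^{-1}\mathcal P(\bar e(X))X,\qquad\chi=\|E-\bar E(X)\|.$$

Differentiating (3) gives

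$$-\nabla F_\theta(X)=\Big(R(\bar e)+\frac\theta2\|\bar e\|^2I\Big)X. \tag{6}$$

**Lemma 2** (effective loss). *Under Assumptions 1 and 2, there is a constant $\zeta>0$ such that, whenever $\|X\|\le L$, $[\bar e(X)]\le\zeta$ and $\chi\le\zeta$,*

$$\begin{aligned}\chi^+&\le(1-c\varepsilon)\chi+C\varepsilon\big([\bar e(X)]\|X\|+o(1)\big),\\ \|X^+-X+\alpha\nabla F_\theta(X)\|&\le C\alpha\big(\chi+[\bar e(X)]\|X\|+o(1)\big).\end{aligned}$$

## 3 Main Results

Let $\sigma=1/\sqrt{2\nu}$ and

$$\theta_\star=4b(1-\sigma)^2-2(1+\sigma^2)>0. \tag{7}$$

**Theorem 1.** *Let $\{U^t\}$ be generated by (2) under Assumptions 1 and 2.*

***(a) Recovery.*** *If $\theta<\theta_\star$, then, in probability,*

$$\min_{t\le\alpha^{-1}\ln(1/\mu)}\operatorname{err}(U^t)\to0.$$

***(b) Overfitting.*** *If $\theta>\theta_\star$, then with probability tending to one, all $U_i^t$ converge geometrically as $t\to\infty$ to a common matrix $X^\infty$ with $F(X^\infty)=0$. Moreover, in probability,*

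$$\sup_{t\ge0}|\operatorname{err}(U^t)-1|\to0,\qquad\|X^\infty X^{\infty\top}\|_F\to0,\qquad\operatorname{tr}(X^\infty X^{\infty\top})\to\sqrt{\nu/2}.$$

For $W=\rho I+(1-\rho)J$ we have $G_{ii}=(1-1/m)\rho^2/(1-\rho^2)$. This gives a threshold in $\rho$ itself.

**Corollary 1.** *Let Assumption 1 hold. Fix $\varepsilon\in(0,c_0/\sqrt\nu]$ and $\rho\in[0,1)$, and take $\alpha=\varepsilon n/d$ and $W=\rho I+(1-\rho)J$. Put $\rho_\star=(1+\varepsilon/\theta_\star)^{-1/2}$. Then (a) holds if $\rho<\rho_\star$, and (b) holds if $\rho>\rho_\star$.*

The case $\rho=0$ is centralized gradient descent.

• *How far the guarantee of [1] can be improved:* Take $r=d$, $b=3$ and $\nu$ large. All hypotheses of [1, Theorem 1] other than the one on $\rho$ then hold, and its error bound tends to zero. By Corollary 1, that conclusion is false for a fixed $\rho<1$, although the algorithm converges to a global minimizer. For this stepsize and family of networks, vanishing error persists up to $\rho_\star$.

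• *Sparse networks:* Let $\bar W$ be vertex-transitive gossip matrices on bounded-degree graphs, with a uniform spectral gap. Put $W=(1-\gamma)I+\gamma\bar W$. For fixed $\varepsilon\le c_0/\sqrt\nu$ and $\gamma$, Assumption 2 holds along a subsequence, with $\theta\ge\varepsilon(1-\gamma)^2/(2\gamma)$. A small constant $\gamma$ therefore produces (b).

• *On the initialization:* Solving (7) for $b$ gives the critical exponent $(\theta+2+2\sigma^2)/(4(1-\sigma)^2)$, which grows linearly with $\theta$. A smaller initialization restores recovery, but no single polynomial scale works for all the networks covered here.

• *Detecting the failure:* In (b), the training loss and the consensus error both vanish, so neither reveals the problem. Early stopping does not reduce the error.

• *Scope:* Part (a) gives no rate for the error. Part (b) concerns the iterates themselves, and does not address estimators obtained by post-processing them. We do not treat $\theta=\theta_\star$, higher rank, constant stepsizes, or networks outside Assumption 2.

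### 3.1 Sketch of the proof of Theorem 1

**Phase I (a race between signal and bulk):** Near the origin, the dynamics are governed by $B+\frac\theta2I$. Its outlier and its upper bulk edge are

$$\omega=\frac\theta2+1+\sigma^2,\qquad\omega'=\frac\theta2+2\sigma.$$

At time $\alpha t=s\ln d$, the squared norm is $d^{-2b+2\omega s+o(1)}$ along the outlier and $d^{1-2b+2\omega's+o(1)}$ in the bulk. The outlier reaches constant size first exactly when

$$\frac b\omega<\frac{b-1/2}{\omega'},\quad\text{that is,}\quad\theta<\theta_\star. \tag{8}$$

**Phase II (fitting the data):** Lemma 2 lets us follow a reference curve for $F_\theta$, in the manner of singular perturbation theory. If the outlier wins, the curve has rank one and converges to the truth. If the bulk wins, the iterate is spread over many edge eigenvectors. The measurements of such a matrix are nearly proportional to $y$, so rescaling it fits the data. A local gradient-dominance argument, as in [12], then controls all later iterates.

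## References

[1] M. Maros and G. Scutari. Decentralized matrix sensing: Statistical guarantees and fast convergence. NeurIPS, 2023.

[2] Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[3] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[4] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[5] S. Pesme, L. Pillaud-Vivien and N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. NeurIPS, 2021.

[6] K. Yuan, Q. Ling and W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.

[7] T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093.

[8] Y. Takezawa, A. Koloskova and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

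[9] L. Versini, P. Mangold and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021.

[10] T. Zhu, F. He, K. Chen, M. Song and D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML, 2023.

[11] Z. Wang and M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.

[12] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019.

[13] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[14] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inform. Theory, 2011.

[15] M. Capitaine, C. Donati-Martin and D. Féral. The largest eigenvalues of finite rank deformation of large Wigner matrices. Ann. Probab., 2009.

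# Supplementary Material

## A Preliminaries: Gaussian Estimates and the Effective Loss

### A.1 Standard facts

Each $A_\ell$ is a standard Gaussian vector in the space of symmetric matrices, and $\mathbb EA_\ell^2=\frac{d+1}2I$.

**(F1)** For a fixed index set $\mathcal I$, a net argument gives $\|\sum_{\mathcal I}a_\ell A_\ell\|_{\rm op}\lesssim\sqrt{d+|\mathcal I|}\,(\sum a_\ell^2)^{1/2}$ for all $a$, except with probability $e^{-d}$. A union bound over the agents yields, for all $e$ and $i$,

$$\|R(e)\|_{\rm op}\le C_0\|e\|,\qquad\|R_i(e)\|_{\rm op}\le C_0\|e\|_i/h.$$

Hence $\|\mathcal P(e)\|_{\rm op}\le C_0\|e\|$ and $\|\mathcal Q(e)\|_{\rm op}\le C[e]$. By (4), the maps $e$, $\partial_Xf$ and $\partial_Ef$ are bounded and Lipschitz on bounded $\|\cdot\|_+$-balls, uniformly in $d$. On bounded balls we also have

$$\|\bar e(X)-\bar e(X')\|\le C(\|X\|+\|X'\|)\|X-X'\|. \tag{9}$$

The local Hessian is $\nabla^2f_i(V)[H,H]=2\|\mathcal A(VH^\top)\|_i^2-\langle H,R_i(e)H\rangle$, where $e$ is the residual at $V$. By duality, $\|\mathcal A(VH^\top)\|_i\le C_0\|V\|\|H\|/h$. So, for $c_0$ small enough,

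$$\alpha\|\nabla^2f_i(V)\|_{\rm op}\le3C_0^2\varepsilon(1+\|V\|^2)\le\tfrac12\qquad\text{if }\|V\|\le2L. \tag{10}$$

**(F2)** For $\nu_0$ large enough, the Gaussian RIP [14] and polarization give, for all symmetric $Z$ of rank at most two,

$$\big|\|\mathcal A(Z)\|^2-\|Z\|^2\big|\le0.01\|Z\|^2,\qquad\|R(\mathcal A(Z))-Z\|_{\rm op}\le0.01\|Z\|.$$

**(F3)** Write $A_\ell=y_\ell xx^\top+A_\ell^\circ$, where the $A_\ell^\circ$ are independent of $y$. Since $\|y\|\to1$, the matrix $B$ is within $o(1)$ in operator norm of $xx^\top$ plus a Gaussian Wigner matrix with off-diagonal variance $\sigma^2/d$. Therefore [15]

$$\lambda_1(B)\to1+\sigma^2,\qquad\lambda_2(B)\to2\sigma,\qquad\lambda_d(B)\to-2\sigma,$$

and the empirical spectrum tends to the semicircle law on $[-2\sigma,2\sigma]$. Let $v$ be the top unit eigenvector of $B$, with $v^\top x\ge0$.

**(F4)** If the law of $e\in\mathbb R^N$ is rotation invariant, chi-square tail bounds give $[e]^2\le C\|e\|^2(n+\ln m)/N=o(1)\|e\|^2$. In particular, $[y]=o(1)$.

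### A.2 Proof of Lemma 1

The matrix in the lemma is $\frac{h^2}m\sum_{i,j}\varepsilon G_{ij}R_i(e')R_j(e)$. For deterministic $e,e'$, its expectation is

$$\frac{d+1}{2d}\cdot\frac1N\sum_i\varepsilon G_{ii}\sum_{\ell\in\mathcal D_i}e_\ell e'_\ell\;I=\Big(\frac\theta2\langle e,e'\rangle+o(1)\|e\|\|e'\|\Big)I.$$

Fix $\xi\in(0,1]$, unit vectors $u,u'\in\mathbb R^d$, and $e,e'$ with $\|e\|,\|e'\|\le1$ and $[e]\le\xi$. View $g=(A_\ell)_\ell$ as a standard Gaussian vector, and write $\mathcal P(e)u=Kg$ and $\mathcal P(e')u'=K'g$. By Cauchy–Schwarz,

$$\|Kg\|^2\le\frac{h^2}m\sum_i\frac{\|e\|_i^2}n\sum_{\ell\in\mathcal D_i}\|A_\ell\|^2\le\frac{\xi^2}d\sum_\ell\|A_\ell\|^2.$$

Thus $\|K\|_{\rm op}\le\xi/\sqrt d$, and likewise $\|K'\|_{\rm op}\le1/\sqrt d$. Also $\|K'\|_F^2=\mathbb E\|K'g\|^2\le1$. The matrix $\Gamma=K'^*\Lambda^{-1}K$ therefore satisfies $\|\Gamma\|_{\rm op}\le\bar\theta\xi/d$ and $\|\Gamma\|_F\le\bar\theta\xi/\sqrt d$.

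The Hanson–Wright inequality [13] bounds the probability that $g^\top\Gamma g$ deviates from its mean by more than $z$ by $2\exp(-c\min\{z^2/\|\Gamma\|_F^2,\,z/\|\Gamma\|_{\rm op}\})$. For $z=s\bar\theta\xi$ with $s\ge1$, this is at most $2e^{-csd}$.

The deviation is linear in each of $e,e',u,u'$, and each ranges over the unit ball of a norm. Take $1/8$-nets in these four norms. They contain at most $17^{2N+2d}$ quadruples, and the supremum is at most twice the maximum over them. Choosing $s$ a large constant bounds the supremum by $C\xi$, except with probability $e^{-d}$.

Finally, $m^{-1/2}\le[e]\le1$ when $\|e\|=1$. A union bound over dyadic $\xi$ in this range completes the proof. ∎

### A.3 Proof of Lemma 2

Write $\bar e=\bar e(X)$, $\bar E=\bar E(X)$ and $\xi=[\bar e]+o(1)$. Note that $\|\bar E\|\le C\|X\|$.

**Step 1 ($\bar E$ is nearly stationary).** Let $e^{(i)}$ be $\bar e$ with its $j$th block multiplied by $\varepsilon G_{ij}$. Then $\|e^{(i)}\|\le\bar\theta[\bar e]$ and $h(W\bar E)_i=h^2m\,R(e^{(i)})X$. Hence

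$$\max_i\|h(W\bar E)_i\|\le C\xi\|X\|. \tag{11}$$

By (11) and (F1),

$$|\langle\bar E,\mathcal Q(e')\bar E\rangle|\le C\xi\cdot\frac1m\sum_i\|e'\|_i\|(W\bar E)_i\|\le C\xi\|e'\|.$$

Lemma 1 gives $2\langle\bar E,\mathcal P(e')X\rangle=\theta\|X\|^2\langle\bar e,e'\rangle+O(\xi\|e'\|)$. Substituting both estimates in (4) yields $\|e(X,\bar E)-\bar e\|\le C\xi$. Then (5), (6) and Lemma 1 give

$$\|\partial_Ef(X,\bar E)+\Lambda\bar E\|+\|\partial_Xf(X,\bar E)-\nabla F_\theta(X)\|\le C\xi\|X\|. \tag{12}$$

The second assertion of the lemma follows because $\partial_Xf$ is Lipschitz.

**Step 2 (contraction).** On the ball $\|E-\bar E\|\le\zeta$ we have $[e]\le C\zeta$. By (11) and $h\sqrt m\le C$, we also have $\max_i\|V_i\|\le L+C\zeta\le2L$. The Jacobian of $E\mapsto E^+$ is

$$W_\perp\operatorname{diag}\big(I-\alpha\nabla^2f_i(V_i)\big)W_\perp.$$

It is positive semidefinite by (10). It is at most $W_\perp^2+\varepsilon\mathcal Q(e)$, whose norm is at most $1-\varepsilon/\bar\theta+C\varepsilon\zeta$. For small $\zeta$, the map therefore contracts by the factor $1-\varepsilon/(2\bar\theta)$.

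By (12), this map moves $\bar E$ by at most $C\varepsilon\xi\|X\|$. Also $\|\bar E(X^+)-\bar E(X)\|\le C\alpha=\varepsilon\,o(1)$. The triangle inequality gives the first assertion. ∎

## B Proof of Theorem 1

Assume $\theta\ne\theta_\star$. We use a small constant $\eta$ and a large constant $\tau$, both fixed before $d\to\infty$. The constants $C,c$ do not depend on them, $C_\tau$ may depend on $\tau$, and the $o(1)$ terms may depend on both. Whenever $\|U\|_+\le C$,

$$\operatorname{err}(U)=\|XX^\top-xx^\top\|+O(h). \tag{13}$$

For a deterministic sequence $\delta_d\to0$, let $\mathcal K$ be the spectral subspace of $B$ for $[2\sigma-\delta_d,2\sigma+\delta_d]$. Define

$$\mathcal X=\{X:\operatorname{range}(X)\subset\mathcal K,\ \|X\|=1,\ \|X\|_{\rm op}\le\delta_d\}.$$

### B.1 Phase I

**Proposition 1.** *For small $\eta$, there are a time $T$ with $\alpha T\le(b/\omega+o(1))\ln d$ and a matrix $\hat X$ such that*

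$$\max_{t\le T}\|U^t\|_+\le C\eta,\qquad\|X^T-\eta\hat X\|+\chi^T\le C\eta^3+o(1).$$

*If $\theta<\theta_\star$, then $\hat X=vq^\top$ for a unit vector $q\in\mathbb R^r$. If $\theta>\theta_\star$, then $\hat X\in\mathcal X$ for some deterministic $\delta_d\to0$.*

#### B.1.1 Step 1: The linearized operator

The linearization of (2) at zero is $\mathcal M=W\operatorname{diag}(I+\alpha R_i(y))W=I+\alpha M$. It is positive semidefinite by (10). In the orthogonal coordinates $(X,hE)$, with $\mathcal P=\mathcal P(y)$ and $\mathcal Q=\mathcal Q(y)$,

$$M=\begin{pmatrix}B&h^{-1}\mathcal P^*\\h^{-1}\mathcal P&h^{-2}(\mathcal Q-\Lambda)\end{pmatrix}.$$

By (F4), $\|\mathcal Q\|_{\rm op}=o(1)$. For bounded $z$, the lower right block of $M-zI$ is negative definite. By Lemma 1, its Schur complement is

$$B-zI+\mathcal P^*(\Lambda-\mathcal Q+h^2zI)^{-1}\mathcal P=B+(\theta/2-z)I+o(1).$$

Counting positive eigenvalues shows that $\lambda_j(M)=\lambda_j(B)+\theta/2+o(1)$, uniformly for $j\le d$. By interlacing, the other eigenvalues of $M$ are at most $-c/h^2$. The corresponding eigenvalues of $\mathcal M$ thus lie in $[0,1-c\varepsilon]$.

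Let $\Pi$ project onto the top $d$ eigenvectors of $M$. If $U=\Pi U$, then $\|MU\|\le C\|U\|$, and the second block row gives

$$E=\Lambda^{-1}\mathcal PX+o(\|U\|),\qquad\|U\|_+\le C\|U\|. \tag{14}$$

The first block of $MU$ is then $(B+\frac\theta2I)X+o(\|U\|)$.

#### B.1.2 Step 2: The race

Conditionally on the data, the columns of $\mathcal M^tU^0$ are independent centered Gaussians with covariance operator $\Sigma_t/r$, where $\Sigma_t=\mu^2\mathcal M^{2t}$. Let $T$ be the first time at which $\operatorname{tr}\Sigma_t\ge\eta^2$. Since $\alpha\to0$, we have $\operatorname{tr}\Sigma_T\to\eta^2$.

At $\alpha t=s\ln d$ with $s$ bounded, Step 1 and (F3) give the following contributions to $\operatorname{tr}\Sigma_t$:

- The first eigenvector contributes $d^{-2b+2\omega s+o(1)}$.
- Eigenvectors $2,\dots,d$ contribute $d^{1-2b+2\omega's+o(1)}$ in total, and each at most $d^{-2b+2\omega's+o(1)}$. The lower bound on the total holds because every neighborhood of the edge contains a positive fraction of the spectrum.
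- For fixed $\delta>0$, those among them with eigenvalue below $\omega'-\delta$ contribute at most $d^{1-2b+2(\omega'-\delta)s+o(1)}$.
- All remaining eigenvectors contribute at most $\mu^2md=o(1)$.

Hence $\alpha T/\ln d\to\min\{b/\omega,(b-\frac12)/\omega'\}$. Put $Y=\mathcal M^TU^0$, and let $X_Y$ be the network average of $\Pi Y$. Since $r\to\infty$, we have $\|Y\|\to\eta$, and so $\|X_Y\|\to\eta$ by (14).

If $\theta<\theta_\star$, then by (8) all but $o(1)$ of the trace lies on the first eigenvector. Markov's inequality and Step 1 give $\|(B-(1+\sigma^2)I)X_Y\|=o(1)$. By (F3), $X_Y=\eta vq^\top+o(1)$ for a unit vector $q$.

If $\theta>\theta_\star$, the trace concentrates on eigenvalues tending to $\omega'$, and $\|\Sigma_T\|_{\rm op}=o(1)$. Thus $\|(B-2\sigma I)X_Y\|=o(1)$. A Gaussian moment computation gives

$$\mathbb E\big[\|Y^*Y\|_F^2\mid\text{data}\big]\le(\operatorname{tr}\Sigma_T)^2/r+2\operatorname{tr}\Sigma_T^2=o(1),$$

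so $\|X_Y\|_{\rm op}=o(1)$. Take $\delta_d\to0$ slowly enough, project $X_Y$ onto $\mathcal K$, and normalize. This produces $\hat X\in\mathcal X$ with $X_Y=\eta\hat X+o(1)$.

#### B.1.3 Step 3: Returning to the nonlinear iteration

Let $\phi_t=\eta(1+0.4\alpha\omega)^{t-T}$. We first show that $\|\mathcal M^tU^0\|_+\le C\phi_t$ for $t\le T$.

For the component on eigenvalues of $M$ that are at least $0.4\omega$, this follows from $\|Y\|\le2\eta$ and (14). The other component has $\|\cdot\|_+$-norm at most $h^{-1}\|U^0\|(1+0.4\alpha\omega)^t$. Here $h^{-1}\|U^0\|\le Cd^{3/2-b}$ and $(1+0.4\alpha\omega)^T\le d^{0.4b+o(1)}$. Since $b\ge3$, that component is $o(\phi_t)$.

Write $U^{t+1}=\mathcal MU^t-\alpha\mathcal N(U^t)$, where $\mathcal N(U)=W\operatorname{diag}(R_i(y-e))WU$. By (4) and (F1),

$$|\langle H,\mathcal N(U)\rangle|\le C\|H\|_+\|U\|_+^3.$$

Taking $H=\Pi\mathcal N(U)$ and using (14) gives $\|\Pi\mathcal N(U)\|\le C\|U\|_+^3$. Taking $H=\mathcal N(U)$ gives $\|\mathcal N(U)\|\le Ch^{-1}\|U\|_+^3$. Consequently,

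$$\|\mathcal M^k\mathcal N(U)\|_+\le C\big[(1+1.1\alpha\omega)^k+h^{-2}(1-c\varepsilon)^k\big]\|U\|_+^3.$$

Insert this in $U^t-\mathcal M^tU^0=-\alpha\sum_{s<t}\mathcal M^{t-1-s}\mathcal N(U^s)$. Both geometric sums are bounded, because $3\cdot0.4>1.1$ and $\alpha h^{-2}=\varepsilon$. For small $\eta$, induction gives

$$\|U^t-\mathcal M^tU^0\|_+\le C\phi_t^3\qquad(t\le T).$$

Finally, $\|Y-\Pi Y\|_+\le h^{-1}\|U^0\|=o(1)$, and $\|\bar e(X^T)-y\|\le C\eta^2$ by (9). Together with (14), these bounds prove Proposition 1. ∎

### B.2 Phase II

#### B.2.1 Step 1: Following a reference curve

Call a curve $\tilde X(s)$, $s\ge0$, with $\tilde X(0)=\eta\hat X$ *admissible* if the following hold for a constant $c_1\in(\eta,1)$ independent of $\eta$:

- **(R1)** $\|\tilde X\|\le L/2$ and $\tilde X'=-\nabla F_\theta(\tilde X)+o(1)$.
- **(R2)** $[\bar e(\tilde X(s))]=o(1)$, uniformly on bounded intervals.
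- **(R3)** $\frac d{ds}\ln\|\tilde X\|\ge\omega/2$ whenever $\|\tilde X\|\le c_1$.

Let $s_1\le(2/\omega)\ln(c_1/\eta)$ be the first time at which $\|\tilde X\|=c_1$. By (R3), the norm stays at least $c_1$ afterwards.

**Lemma 3.** *For an admissible curve, every $\tau$, and $\eta$ small enough in terms of $\tau$,*

$$\|X^{T+k}-\tilde X(\alpha k)\|+\chi^{T+k}\le C_\tau\eta+o(1)\qquad(0\le\alpha k\le s_1+\tau).$$

*Proof.* Put $H_k=X^{T+k}-\tilde X(\alpha k)$, $a_k=\|\tilde X(\alpha k)\|$ and $\chi_k=\chi^{T+k}$. We argue by induction, assuming that $\|H_k\|\le a_k$ and that Lemma 2 has applied so far.

By (9) and (R2), $[\bar e(X^{T+k})]\le Ca_k\|H_k\|+o(1)$. The matrix multiplying $X$ in (6) has operator norm $\omega+o(1)$ at $X=0$. Hence (9) also gives

$$\|\nabla F_\theta(X^{T+k})-\nabla F_\theta(\tilde X(\alpha k))\|\le(\omega+Ca_k^2)\|H_k\|+o(1).$$

Lemma 2 and (R1) now imply

$$\begin{aligned}\|H_{k+1}\|&\le(1+\alpha\omega+C\alpha a_k^2)\|H_k\|+C\alpha\chi_k+\alpha\,o(1),\\ \chi_{k+1}&\le(1-c\varepsilon)\chi_k+C\varepsilon\big(a_k^2\|H_k\|+o(1)\big).\end{aligned} \tag{15}$$

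Set $\psi_k=\|H_k\|+C'h^2\chi_k$, with $C'$ a large constant. Since $h^2\varepsilon=\alpha$, the decay of $\chi_k$ absorbs the term $C\alpha\chi_k$, and

$$\psi_{k+1}\le(1+\alpha\omega+C\alpha a_k^2)\psi_k+\alpha\,o(1).$$

On the stated interval, (R1) and (R3) give $\sum_k\alpha a_k^2\le C(1+\tau)$ and $e^{\omega\alpha k}\le C_\tau(a_k/\eta)^2$. Proposition 1 therefore yields $\|H_k\|\le C_\tau\eta a_k^2+o(1)$. The second line of (15) then gives $\chi_k\le C_\tau\eta+o(1)$. Since $\eta\le a_k\le L/2$, these bounds close the induction for small $\eta$. ∎

#### B.2.2 Step 2: Recovery when $\theta<\theta_\star$

Let $u(s)\in\mathbb R^d$ solve $u'=-\nabla F_\theta(u)$ with $u(0)=\eta v$, and put $\tilde X=uq^\top$. Write $S=\|u\|^2$, let $\varphi$ be the angle between $u$ and $x$, and set

$$p^2=\|xx^\top-uu^\top\|^2=(1-S)^2+2S\sin^2\varphi.$$

By (6) and (F2),

$$(1+\theta S)u'=(xx^\top-uu^\top+\Delta+\beta I)u,\qquad\|\Delta\|_{\rm op}\le0.01p,$$

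where

$$0\le\beta=\frac{\theta\|y-\mathcal A(uu^\top)\|^2}{2(1+\theta S)}\le\frac{1.01p^2}{2S}.$$

Thus, up to additive errors of at most $0.01p$,

$$(1+\theta S)(\ln\|u\|)'\approx1-S-\sin^2\varphi+\beta,\qquad(1+\theta S)\varphi'\approx-\sin\varphi\cos\varphi. \tag{16}$$

Consider the region $S\le3$, $\varphi\le\arcsin0.3$, where $p\le2.2$. It contains $u(0)$, since $\|B-xx^\top\|_{\rm op}\le0.01$. By (16), the flow points inward on both boundaries. This proves (R1). For small $S$, the radial rate is at least $0.9+\theta/2-CS-o(1)$, which proves (R3).

For (R2), mix the matrices $A_\ell$ by an orthogonal $N\times N$ matrix. This preserves their joint law, leaves $B$ and $F_\theta$ unchanged, and rotates $\bar e(u(s))$. So (F4) applies at each fixed $s$. Lipschitz continuity in $s$ gives uniformity on bounded intervals.

We next show that one of the two left sides in (16) has absolute value at least $0.08p$. If $\sin\varphi\ge0.1p$, the angular one does. Otherwise, $|1-S|\ge0.96p$ and $\sin^2\varphi\le0.03p$. For $S<1$, the radial one is then at least $0.92p$. For $S>1$, we have $p\le S$ and $\beta\le0.51p$, so it is at most $-0.44p$.

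For $s\ge s_1$ we have $S\ge c_1^2$, and therefore $\|\nabla F_\theta(u)\|^2\ge cp^2$. Since $F_\theta(u)\asymp p^2$ by (F2), it follows that $p(s_1+\tau)\le Ce^{-c\tau}$. By Lemma 3 and (13), some iterate with $\alpha t\le(b/\omega+o(1))\ln d$ has

$$\operatorname{err}(U^t)\le Ce^{-c\tau}+C_\tau\eta+o(1).$$

As $\omega>1$, this time is at most $\alpha^{-1}\ln(1/\mu)$. Taking $\tau$ large and then $\eta$ small proves (a). ∎

#### B.2.3 Step 3: Matrices at the spectral edge fit the data

**Lemma 4.** *Uniformly over $X\in\mathcal X$ and $e\in\mathbb R^N$,*

$$\|\mathcal A(XX^\top)-2\sigma y\|=o(1),\qquad\|R(e)X\|\ge\tfrac\sigma2\|e\|.$$

*Proof.* Condition on $y$ and $B$. For a fixed unit $e\perp y$, the decomposition in (F3) shows that $\sqrt N R(e)$ is a standard Gaussian on the symmetric matrices orthogonal to $xx^\top$. Let $\Pi'$ project onto $\mathcal K+\mathbb Rx$. By (F3), its rank is $k=o(d)$. Define

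$$g_1(e)=\sup_{X\in\mathcal X}|\langle X,R(e)X\rangle|,\qquad g_2(e)=\inf_{X\in\mathcal X}\|(I-\Pi')R(e)X\|.$$

We have $\mathbb Eg_1\le\mathbb E\|\Pi'R(e)\Pi'\|_{\rm op}\le C\sqrt{k/N}=o(1)$. The block $(I-\Pi')R(e)\Pi'$ is a $(d-k)\times k$ matrix of independent Gaussians of variance $1/(2N)$. Gordon's bound on its least singular value [13] gives

$$\mathbb Eg_2\ge\frac{\sqrt{d-k}-\sqrt k}{\sqrt{2N}}=\sigma-o(1).$$

Both functions are $\delta_d/\sqrt N$-Lipschitz in $\sqrt NR(e)$. By Gaussian concentration, each deviates from its mean by more than $\sqrt{\delta_d}$ with probability at most $2e^{-N/(2\delta_d)}$. This permits a union bound over a net of any fixed mesh on the unit sphere of $y^\perp$. Both functions are also $C_0$-Lipschitz in $e$, by (F1). Hence $g_1=o(1)$ and $g_2\ge\sigma-o(1)$ on the whole sphere.

The first assertion follows because $\langle y,\mathcal A(XX^\top)\rangle=\langle X,BX\rangle=2\sigma+o(1)$. For the second, write $e=ay+e'$ with $e'\perp y$. Since $(I-\Pi')BX=0$, we have $\|R(e)X\|\ge(\sigma-o(1))\|e'\|$. The first assertion also gives

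$$\|R(e)X\|\ge|\langle X,R(e)X\rangle|\ge2\sigma|a|-o(\|e\|).$$

One of these two lower bounds is at least $\sigma\|e\|/2$. ∎

Now let $\theta>\theta_\star$, so that $\hat X\in\mathcal X$. For bounded $a\ge0$, Lemma 4 gives

$$\bar e(a\hat X)=\kappa(a)y+o(1),\qquad\kappa(a)=\frac{1-2\sigma a^2}{1+\theta a^2}.$$

Put $\tilde X(s)=a(s)\hat X$, where

$$a'=a\Big(2\sigma\kappa(a)+\frac\theta2\kappa(a)^2\Big),\qquad a(0)=\eta.$$

The solution increases to $a_\infty=(2\sigma)^{-1/2}=(\nu/2)^{1/4}$. Property (R1) follows from (6) and $B\hat X=2\sigma\hat X+o(1)$, and (R2) follows from $[y]=o(1)$. The growth rate at $a=0$ is $\omega'$, which exceeds $\frac{b-1/2}b\,\omega\ge\frac56\omega$ by (8). This gives (R3).

After time $s_1$, the scalar trajectory does not depend on $\eta$. Set $X^\circ=a_\infty\hat X$, and note that $e(X^\circ,0)=o(1)$. Given $\delta>0$, Lemma 3 lets us choose $\tau$ large and then $\eta$ small so that

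$$\|X^t-X^\circ\|+\|E^t\|+\|e^t\|\le\delta\qquad\text{whenever }\alpha(t-T)\in[s_1+\tau-1,\,s_1+\tau]. \tag{17}$$

#### B.2.4 Step 4: Convergence to the overfitted solution

Iteration (2) is gradient descent with stepsize $\alpha$ on

$$\Phi(U)=f+\frac1{2\alpha}\langle U,(I-W^2)U\rangle=\frac14\|e\|^2+\frac12\langle E,\Lambda E\rangle.$$

On the window (17), equation (5) gives

$$\|E^+\|^2\le\|E\|^2-\varepsilon\langle E,\Lambda E\rangle+C\varepsilon\delta^2.$$

The window contains more than $1/\varepsilon$ steps. Summing over it produces a time $t_0$ in the window with $\Phi(U^{t_0})\le C\delta^2$.

Consider the neighborhood $\|X-X^\circ\|\le\delta_0$, $\|E\|\le\delta_0$, where $\delta_0$ is a small constant independent of $\delta$. In it, Lemma 4, (5) and (F1) give

$$\|\partial_Xf\|\ge(\sigma a_\infty/2-C\delta_0)\|e\|\ge c\|e\|,\qquad\|\partial_Ef\|\le C\|e\|.$$

We also have $\langle E,\Lambda E\rangle\le\bar\theta\|\Lambda E\|^2$ and

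$$\|\nabla\Phi\|^2=\|\partial_Xf\|^2+h^{-2}\|\partial_Ef+\Lambda E\|^2.$$

Together, these imply $\|\nabla\Phi\|^2\ge c\Phi$.

A step from this neighborhood stays within $C\delta_0+o(1)$ of $(X^\circ,0)$ in $\|\cdot\|_+$, by (5). Hence $\max_i\|V_i\|\le2L$ along the step, and (10) gives $\alpha\nabla^2\Phi\preceq I-\frac12W^2\preceq I$. Therefore

$$\Phi^+\le\Phi-\frac\alpha2\|\nabla\Phi\|^2\le(1-c\alpha)\Phi,\qquad\|U^+-U\|\le C\big(\sqrt\Phi-\sqrt{\Phi^+}\big).$$

The second inequality bounds the total movement of $X$ after $t_0$ by $C\delta$. Also $\|E\|^2\le2\bar\theta\Phi\le C\delta^2$. For $\delta$ small relative to $\delta_0$, induction shows that the iterates never leave the neighborhood. They converge geometrically to a point with $\Phi=0$. At that point $E=0$, $F(X^\infty)=0$ and $\|X^\infty-X^\circ\|\le C\delta$.

It remains to bound the error at all times. We may choose $\eta$ so that $C_\tau\eta\le\delta$. Proposition 1, Lemma 3 and the preceding paragraph show that $\|U^t\|_+\le C$ for all $t$, and that every $X^t$ is within $C\delta+o(1)$ of the segment $\{a\hat X:0\le a\le a_\infty\}$. Since $\|\hat X\hat X^\top\|\le\|\hat X\|_{\rm op}=o(1)$,

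$$\sup_t\|X^tX^{t\top}\|\le C\delta+o(1),\qquad\big|\|X^\infty\|^2-\sqrt{\nu/2}\big|\le C\delta+o(1).$$

As $\delta$ is arbitrary, (13) completes the proof of (b). ∎
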